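# LINEAR INEQUALITIES IN 0–1 VARIABLES WHOSE FACES ALL HAVE 0–1 COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

The faces (facets) with 0–1 coefficients of a full-dimensional knapsack polytope were characterized in 1975 by Wolsey, by Balas, and by Hammer, Johnson and Peled. We determine exactly when their theorem gives all the non-elementary faces. This is so if and only if no fixing of variables produces a member of an explicit list, made up of one inequality in four variables and two infinite series. In that case there are at most $n-1$ non-elementary faces, and their matrix is totally unimodular. The property can be tested, and the hull written down when it holds, in $O(n^2)$ arithmetic operations.

The characterization extends to full-dimensional regular 0–1 polytopes. Among those that depend on all of their $n\ge2$ variables, exactly $\binom{2n-3}{n-1}$ have the property.

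## 0. Introduction

The central theorem of Wolsey [14], also proved in [1] and [6], describes by means of strong covers the faces with 0–1 coefficients of a linear inequality in 0–1 variables. Wolsey says that the inequality is of *Type a* when the extended strong cover inequalities give its whole integer hull, and he asks for a classification. He obtains two sufficient conditions: the extensions form two chains (this includes the matroidal inequalities), or the inequality is graphic. Here we give necessary and sufficient conditions. They show precisely when the restriction to 0–1 coefficients can be removed from his theorem.

The closest later results concern subclasses of Type a. Laurent and Sassano [9] treat weakly superincreasing weights, for which the minimal cover inequalities suffice without extension. Bhowmik, Anand and Jayaswal [2] have recently given conditions for that same property. Cerdeira and Barcia [3] recognize the matroidal inequalities in polynomial time. In another direction, Chen and Zhu [4] decide in polynomial time whether one given inequality with a bounded number of distinct coefficients is a face. Other complete descriptions are surveyed in [7]. We know of no earlier characterization of Type a, and of no polynomial test for it.

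After the definitions, the main theorem is stated in Section 2 and proved in Section 3. Section 4 contains the recognition algorithm and Section 5 the count.

## 1. Definitions and notation

We study the inequality

$$\sum_{j=1}^n a_jx_j\le a_0,\qquad x\in\{0,1\}^n,\qquad a_0\ge a_1\ge\dots\ge a_n\ge0. \tag{1}$$

Subsets of $N=\{1,\dots,n\}$ are identified with 0–1 vectors. Intervals consist of integers, with $[j]=[1,j]$ and $[j)=[1,j-1]$. We write $F+e$ and $F-e$ for adding and removing an element, and $x(F)=\sum_{j\in F}x_j$.

**Definition 1.1** [6, 14]. A non-empty family $Y$ of subsets of $N$, called the *feasible* sets, is *regular* if it is closed under taking subsets and if $F-e+g\in Y$ whenever $F\in Y$, $e\in F$, $g\notin F$ and $g>e$. Its *integer hull* is $\operatorname{conv}Y$. As in [14], a *face* is a facet-defining inequality of the hull, taken up to a positive multiple. Faces $x_j\ge0$ and $x_j\le1$ are *elementary*.

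We call $Y$ *full-dimensional* if every singleton is feasible. The solutions of (1) form a full-dimensional regular family.

**Definition 1.2.** A *cover* is an infeasible set $S$. Its *level* is $p=\min S$, and it *ends* at $\max S$. A *gap* of $S$ is an index $g\notin S$ with $p<g<\max S$. The *extension* of $S$ is $E(S)=S\cup[p]$. A minimal cover is *strong* if $S-p+\kappa$ is feasible for every $\kappa\notin S$ with $\kappa>p$.

By regularity it suffices to test the least such $\kappa$. Also by regularity, a cover is minimal as soon as the removal of its last element makes it feasible.

The *inequality of a cover* $S$ of level $p$ is

$$x(E(S))\le|S|-1. \tag{2}$$

We usually read (2) as saying that *a set must omit at least $p$ elements of $E(S)$*. Let $\chi$ be the polytope defined by $0\le x\le1$ and the inequalities of all strong covers. The next fact is known, and we include its short proof.

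**Lemma 1.3** [5; 14, Theorem 4.1]. *The inequality of every cover is valid, and the 0–1 points of $\chi$ are the feasible sets.*

**Proof.** A subset of $E(S)$ with $|S|$ elements can be turned into $S$ by replacing indices with larger ones, so it is a cover. This proves validity.

Let $F$ be infeasible. Among the minimal covers whose inequality $F$ violates, take $S$ with the largest level $p$. If $S$ is not strong, then $S'=S-p+\kappa$ is a cover, where $\kappa$ is the least index above $p$ outside $S$. Removing the last element of $S'$ leaves a feasible set, so $S'$ is minimal. It has level $p+1$ and extension $E(S)+\kappa$. Hence $F$ violates its inequality, contrary to the choice of $S$. ∎

**Definition 1.4.** If $P$ is feasible and $Q\subseteq N\setminus P$, the family $\{X\subseteq Q:P\cup X\in Y\}$ is a *minor* of $Y$. It results from fixing $P$ at 1, keeping $Q$, and fixing the other variables at 0. The elements of $Q$ are renumbered in increasing order.

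Minors are regular, though not always full-dimensional. A minor of a minor is a minor.

## 2. Canonical faces and the integer hull

The result to be extended is the following.

**Theorem 2.1** [1; 6; 14, Theorem 3.3]. *An inequality with 0–1 coefficients is a non-elementary face of (1) if and only if it is the inequality of a strong cover $S=\{j_1<j_2<\cdots\}$ for which $(S\setminus\{j_1,j_2\})\cup\{1\}$ is feasible.*

We first list the obstructions to there being no other faces.

**Definition 2.2.** The *forbidden minors* are the solution families of

$$
\begin{aligned}
W:&\quad 2x_1+x_2+x_3+x_4\le3,\\
J_k:&\quad (k-1)x_1+x_2+\dots+x_{k+1}\le k-1 &&(k\ge3),\\
M_k:&\quad (k+1)x_1+kx_2+kx_3+x_4+\dots+x_{k+3}\le2k &&(k\ge2).
\end{aligned}
$$

Their minimal covers are as follows.

- For $W$: the three triples containing 1.
- For $J_k$: the pairs $\{1,j\}$ and the set $[2,k+1]$.
- For $M_k$, with $A=[4,k+3]$: the sets $\{1,2\}$, $\{1,3\}$, $A+1$, and $\{2,3,j\}$ for $j\in A$.

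With $k=1$ the formula for $M_k$ gives $J_3$.

These inequalities are known in other contexts. The first is a $(1,2)$-configuration of Padberg [11]. The minimal covers of $J_k$ form a degenerate projective plane, as in Lehman [10]. Both $J_k$ and $M_k$ belong to the majority games of Isbell [8].

Next we describe the form that the hull will be shown to take.

**Definition 2.3.** A *scheme* is a partition of $N$ into possibly empty sets $K=\{z_1<\dots<z_m\}$, $U$ and $Z$, together with *levels* $\lambda(f)\in\{0,\dots,m\}$ for $f\in N$, such that:

- **(S1)** $1\in U$, and every element of $K$ precedes every element of $Z$.
- **(S2)** $\lambda(z_p)=p$ for all $p$; $\lambda(f)\le|K\cap[f]|$ for all $f$; and $\lambda(f)\ge1$ for $f\in Z$.
- **(S3)** If $f<g$ both have positive level, then $\lambda(f)<\lambda(g)$ when $f\in U$, and $\lambda(f)\ge\lambda(g)$ when $f\in Z$.
- **(S4)** The last index of positive level, if there is one, is not in $U$.

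Put $K_j=\{z_1,\dots,z_j\}$ and $K_0=\emptyset$. Each $f$ of positive level gives a *row*

$$x(E_f)\le|U\cap[f)|,\qquad E_f=K_{\lambda(f)-1}\cup(U\cap[f))\cup\{f\}. \tag{3}$$

Thus row $f$ requires a set to omit at least $\lambda(f)$ elements of $E_f$. Note that $E_{z_p}=[z_p]$.

**Theorem 2.4.** *For a full-dimensional regular family $Y$, and in particular for the solutions of (1), the following are equivalent.*

(i) *Every non-elementary face has 0–1 coefficients.*

(ii) *$Y$ is of Type a, that is, $\chi$ is its integer hull.*

(iii) *$Y$ has no forbidden minor.*

(iv) *$Y$ is the set of 0–1 solutions of the rows of a scheme.*

(v) *The incidence matrix of the extensions of the strong covers is totally unimodular.*

*When they hold, the rows of the scheme together with $0\le x\le1$ define the integer hull.*

**Corollary 2.5.** *Let $Y$ be full-dimensional and regular, with no forbidden minor. An inequality with arbitrary real coefficients is a non-elementary face if and only if it is a positive multiple of the inequality of a strong cover. There are at most $n-1$ such faces.*

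The bound is attained by $(n-1)x_1+x_2+\dots+x_n\le n-1$.

## 3. The structure of the strong covers

The main work is to deduce (iv) from (iii). The first two lemmas apply to any regular family, full-dimensional or not.

**Lemma 3.1.** *Suppose that there is no forbidden minor. Let $g$ be a gap of a minimal cover $S$ of level $p$, with $S-p+g$ feasible. Then $(S\cap[g))+g$ is a cover.*

**Proof.** Let $R=S\cap(g,n]$. Fix $S\cap(p,g)$ at 1 and keep $\{p,g\}\cup R$. In this minor $R+g$ is feasible and $R+p$ is a minimal cover.

If the lemma fails, $\{p,g\}$ is feasible in the minor. Choose a maximal $R_0\subseteq R$ with $R_0+p+g$ feasible, and put $R'=R\setminus R_0$. For every $r\in R$ the set $R-r+p+g$ is a cover by regularity. Hence $|R'|\ge2$.

Now fix $R_0$ at 1 as well. The minimal covers become $R'+p$ and the triples $\{p,g,r\}$ with $r\in R'$. If $|R'|=2$, this is $W$. If $|R'|\ge3$, fixing $p$ at 1 gives $J_{|R'|}$. Both are excluded. ∎

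**Lemma 3.2.** *Let $\emptyset\ne A\subseteq[4,n]$. Suppose that $A+1$ is a minimal cover, that $\{1,3\}$ and $[2,n]$ are covers, and that $\{2,3\}$ and $A+2$ are feasible. Then there is a forbidden minor.*

**Proof.** Suppose that there is none. By regularity $\{1,2\}$ is a cover and $A+3$ is feasible.

*Case (a): $A\cup\{2,3\}$ is a cover.* Choose a maximal $A_0\subsetneq A$ with $A_0\cup\{2,3\}$ feasible, and put $A'=A\setminus A_0$. Fix $A_0$ at 1 and keep $\{1,2,3\}\cup A'$. The minimal covers are then $\{1,2\}$, $\{1,3\}$, $A'+1$, and $\{2,3,j\}$ for $j\in A'$. This is $M_{|A'|}$, or $J_3$ if $|A'|=1$, a contradiction.

*Case (b): $A\cup\{2,3\}$ is feasible.* Let $d$ be least such that $[2,d]$ is a cover. Then $d\ge4$, the cover $[2,d]$ is minimal, and $[4,d]\not\subseteq A$.

We claim that $[4,d]+1$ is a cover. This is clear if $A\subseteq[4,d]$. Otherwise the least element $g$ of $[4,d]\setminus A$ is a gap of $A+1$. The set $A+g$ is feasible because $A+2$ is. By Lemma 3.1, $[4,g]+1$ is a cover, which proves the claim.

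Choose a maximal $P\subsetneq[4,d]$ with $P+1$ feasible. Fix $P$ at 1 and keep $[d]\setminus P$. In this minor $[2,d]\setminus P$ is a minimal cover with $k\ge3$ elements, each of which forms a minimal cover with 1. This is $J_k$, again a contradiction. ∎

For a full-dimensional regular family define

$$m=\max\{p:[p,n]\text{ is a cover}\},\qquad z_p=\min\{z:[p,z]\text{ is a cover}\}\quad(1\le p\le m), \tag{4}$$

with $m=0$ if $N$ is feasible. Every cover has level at most $m$. Each $[p,z_p]$ is a minimal cover, so $z_p>p$ and $z_1<\dots<z_m$. If $m\ge1$, the cover $[m,z_m]$ is strong, because $[m+1,n]$ is feasible.

Let $K=\{z_1,\dots,z_m\}$. Let $U$ consist of the indices $u\notin K$ that lie in the extension of some strong cover ending after $u$. If $m\ge1$, the cover $[m,z_m]$ shows that

$$[z_m]\subseteq K\cup U. \tag{5}$$

**Lemma 3.3.** *Let $Y$ be full-dimensional and regular, with no forbidden minor. If a strong cover $S$ has level $p$ and ends at $f$, then $z_p\le f$ and*

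$$E(S)=K_{p-1}\cup(U\cap[f))\cup\{f\}. \tag{6}$$

*Moreover, if $u\notin K$ is a gap of $S$, then some strong cover of level at least $p$ ends at $u$.*

**Proof.** If $S$ has no gap, then $S=[p,z_p]$. If its first gap is $g$, then $[p,g-1]$ is feasible and $[p,g]$ is a cover by Lemma 3.1, so $g=z_p$. In both cases

$$z_p\le f\quad\text{and}\quad[z_p)\subseteq E(S). \tag{7}$$

We prove the following by induction on $u$: for every strong cover $S$ ending after $u$, of level $p$ say, we have $u\in E(S)$ if and only if $u\in U\cup K_{p-1}$. This gives (6). The last assertion of the lemma will be obtained on the way.

*Case (a): $u=z_j$.* If $p>j$, then $u\in E(S)$ by (7). Suppose that $p\le j$ and $u\in E(S)$. Then $u\in S$, since $u>j\ge p$. By (5) and the induction hypothesis, the feasible set $S\cap[u]$ omits from $[u]$ only $[p-1]$ and $z_p,\dots,z_{j-1}$. These are $j-1$ elements, which contradicts the inequality of the cover $[j,z_j]$.

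*Case (b): $u\notin K$.* If $u\in E(S)$, then $u\in U$ by definition. So let $u\notin E(S)$, that is, let $u$ be a gap of $S$. We must show that $u\notin U$. Put

$$U'=U\cap[u),\qquad\rho=|U'|,\qquad t=|K\cap[u)|.$$

By (7), $p\le t$. By induction, a strong cover $G$ of level $j$ that ends at $u$ or later satisfies

$$E(G)\cap[u)=U'\cup K_{\min(j-1,t)}. \tag{8}$$

*Claim.* Let $B\subseteq U'\cup K_t$ be feasible, with $|B|=\rho$. Then $B+u$ is a cover if and only if $B\subseteq U'\cup K_{j-1}$ for the level $j$ of some strong cover ending at $u$.

Indeed, by Lemma 1.3, $B+u$ is a cover exactly when it violates the inequality of some strong cover $G$, of level $j$ say. Since $B$ is feasible, such a $G$ ends at $u$ or later. By (8), $B$ omits at least $\min(j-1,t)$ elements of $E(G)\cap[u)$, with equality exactly when $B$ is contained in that set.

If $G$ ends after $u$, then $B+u$ also omits the elements $z_i$ with $t<i<j$, and the last element of $G$, which is at least $z_j$. This makes at least $j$ omissions, so there is no violation. If $G$ ends at $u$, then $j\le t$ by (7), and a violation occurs exactly when $B\subseteq U'\cup K_{j-1}$. This proves the claim.

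Take

$$B=S\cap[u)=(U'\cup K_{p-1})\setminus[p-1].$$

This set is feasible and has $\rho$ elements, and $B+u$ is a cover by Lemma 3.1. By the claim, some strong cover ends at $u$. Let $r$ be the largest level of such a cover. Then $r\le t$ and $B\subseteq U'\cup K_{r-1}$. If $p\ge2$, then $z_{p-1}\in B$. Hence $r\ge p$ in every case, which is the last assertion of the lemma.

Suppose now that $u\in U$. Then $u\in E(T)$ for a strong cover $T$ ending after $u$, of level $q$ say. If $q\le r$, then $u\in T$, and the claim applies to $T\cap[u)=(U'\cup K_{q-1})\setminus[q-1]$. It shows that $T\cap[u]$ is a cover, against the minimality of $T$. Therefore $q>r$.

Put $v=z_r$, $P=B-p$ and $A=S\cap(u,n]$. Then $p<v<u$, $v\notin S$ and $A\ne\emptyset$. We have the following facts.

1. $(P\cup A)+p=S$ is a minimal cover, and $P+p+u$ is a cover.
2. $(P\cup A)+v$ is feasible, because $S$ is strong.
3. $P+v+u$ is feasible. This follows from the claim, since $P+v$ is feasible, has $\rho$ elements, and is not contained in $U'\cup K_{r-1}$.
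4. $(P+v)\cup[u,n]$ is a cover. Indeed, $P+v\subseteq U'\cup K_r\subseteq E(T)$, so by (8) this set omits only $\min(q-1,t)<q$ elements of $E(T)$.

Fix $P$ at 1 and keep $\{p,v\}\cup[u,n]$. With $p,v,u$ in the roles of $1,2,3$, this minor satisfies the hypotheses of Lemma 3.2. So $Y$ has a forbidden minor, a contradiction. ∎

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, no two strong covers end at the same index. Furthermore, there is a scheme whose rows are valid for $Y$ and include the inequalities of all strong covers.*

**Proof.** By (6), a strong cover ending at $f$ is determined by its level and has $|U\cap[f)|+1$ elements. By (5), each cover $[j,z_j]$ also satisfies (6).

Let the strong cover $S$ have level $p$ and end at $f$. Suppose that a cover $S'$ of greater level ends at $f$ and satisfies (6). Then $z_p\notin S$, and $S-p+z_p$ is a subset of $E(S')$ with $|S'|$ elements. It is therefore a cover, although $S$ is strong. This contradiction shows that at most one strong cover ends at each index. It also shows, with (7), that a strong cover ending at $z_j$ has level $j$.

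Put $\lambda(z_j)=j$. For $f\notin K$ let $\lambda(f)$ be the level of the strong cover ending at $f$, or 0 if there is none. Let $Z$ be the set of indices of positive level outside $K\cup U$.

By Lemma 3.3, an index outside $K\cup U\cup Z$ is neither in the extension of a strong cover nor a gap of one. It thus lies after the end of every strong cover. Add all such indices to $U$. This does not affect (6).

Conditions (S1) and (S2) follow from (5) and (7). An element of $U$ with positive level precedes the end of some strong cover, which gives (S4).

For (S3), let $f<g$ have positive levels, with $f\notin K$. If $g\in K$, then $f\in U$ and (S2) gives $\lambda(f)<\lambda(g)$. Otherwise let $S$ and $T$ be the strong covers ending at $f$ and $g$.

- If $f\in Z$, then $f$ is a gap of $T$. Lemma 3.3 gives $\lambda(f)\ge\lambda(g)$.
- If $f\in U$ and $\lambda(g)\le\lambda(f)$, then (6) shows that $T\cap[f]$ is a subset of $E(S)$ with $|S|$ elements. This contradicts the minimality of $T$.

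We have obtained a scheme. Its rows are the inequalities of the strong covers and of the covers $[j,z_j]$. ∎

**Proof of Theorem 2.4.** The matrix of any scheme is totally unimodular. To see this, order the columns outside $Z$ as $z_m,\dots,z_1$, followed by $U$ in increasing order. By (3), the ones of each row are then consecutive. Each column in $Z$ is a unit vector. An interval matrix with unit columns adjoined is totally unimodular, and by the Hoffman–Kruskal theorem the rows together with $0\le x\le1$ define an integral polytope; see [12, Chapter 19].

Thus (iv) implies (i) and the last sentence of the theorem. By Lemmas 3.4 and 1.3, (iii) implies both (iv) and (v). By Lemma 1.3, (v) implies (ii), and clearly (ii) implies (i).

It remains to show that (i) implies (iii). The hull of a minor is obtained from the hull of $Y$ by fixing variables at 0 or 1. Under (i) it is therefore described by non-negativity and inequalities with 0–1 coefficients. The forbidden minors are full-dimensional, and each inequality in Definition 2.2 has two different positive coefficients. So it suffices to check that each is a face of its own hull. The following sets satisfy them with equality:

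- for $W$, the pairs $\{1,j\}$ and the set $\{2,3,4\}$;
- for $J_k$, the set $\{1\}$ and the $(k-1)$-subsets of $[2,k+1]$;
- for $M_k$, the sets $A-j+1$ with $j\in A$, together with $A+2$, $A+3$ and $\{2,3\}$.

In each case these sets determine an equation $\beta x=\beta_0$ up to a multiple. For $W$ and $J_k$ this is immediate. For $M_k$, the first sets force $\beta$ to have a constant value $c$ on $A$. The last three then give $\beta_2=\beta_3=kc$ and $\beta_0=2kc$, whence $\beta_1=(k+1)c$. ∎

**Proof of Corollary 2.5.** By (ii), each non-elementary face is the inequality of a strong cover. By Lemma 3.4, the strong covers end at distinct indices of $[2,n]$.

Conversely, let $S=\{j_1<j_2<\cdots\}$ be strong, and let $h<j_1$. Suppose that $S-j_1-j_2+h$ is a cover. By regularity, a maximal $P\subseteq S$ with $P+h$ feasible has $|S\setminus P|\ge3$. Fixing $P$ at 1 and keeping $(S\setminus P)+h$ then gives a minor $J_k$, which is excluded.

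Hence the sets $S-j$ for $j\in S$, the sets $S-j_1-j_2+h$ for $h<j_1$, and the sets $S-j_1+\kappa$ for $\kappa\notin E(S)$ are all feasible. As in the usual proof of Theorem 2.1, they are $n$ linearly independent points satisfying (2) with equality. ∎

## 4. Recognizing inequalities of Type a

We now show that the scheme is unique and can be read off from $Y$. Given $K$, and given the partition and levels of the indices before $f$, put $t=|K\cap[f)|$. Let $\mu$ be the largest level of an element of $U\cap[f)$, or 0 if there is none. For $1\le p\le t+1$ define

$$B_p=\big(K_{p-1}\cup(U\cap[f))\big)\setminus[p-1].$$

All of these depend on $f$.

**Procedure 4.1.** Compute $K$ from (4), and put $\lambda(z_p)=p$. Then treat the indices $f\notin K$ in increasing order as follows.

1. Let $\lambda(f)$ be the largest $p$ with $\mu<p\le t$ for which $B_p+f$ is a cover, or 0 if there is none.
2. Put $f$ in $Z$ if $\lambda(f)>0$ and $B_{\lambda(f)+1}\cup[f,n]$ is feasible. Otherwise put it in $U$.

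**Lemma 4.2.** *The 0–1 solutions of the rows of any scheme form a full-dimensional regular family. Applied to this family, Procedure 4.1 returns the scheme.*

**Proof.** Since $1\in U$ and $\lambda(1)=0$, all right-hand sides in (3) are positive. So singletons are feasible, and subsets of feasible sets are clearly feasible.

For regularity, let $F$ violate row $f$, of level $p$. Let $F'=F-e+g$ with $e\in F$, $g\notin F$ and $g<e$. We must show that $F'$ is infeasible. It still violates row $f$ unless $e\in E_f$ and $g\notin E_f$. In that case $g<f$, and either $g\in Z$ or $g=z_j$ with $j\ge p$. By (S2) and (S3), $\lambda(g)\ge p$, and

$$E_g=(E_f\cap[g))\cup\{z_p,\dots,z_{\lambda(g)-1}\}\cup\{g\}.$$

The set $F'$ contains $g$ and agrees with $F$ on $[g)$. It therefore omits at most $(p-1)+(\lambda(g)-p)$ elements of $E_g$, and violates row $g$.

Next fix any $f$, any $p$ with $\mu<p\le t+1$, and any $X\subseteq[f,n]$. Conditions (S1) and (S2) give $|B_p|=|U\cap[f)|$, and $[j]\subseteq E_g$ for every row $g$ of level $j$. We test $B_p\cup X$ against such a row.

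- If $j<p$, the row holds, since $[j]$ is omitted.
- If $j\ge p$ and $g<f$, then $g\notin U$ because $j>\mu$. The row holds, since $[p-1]$, $z_p,\dots,z_{j-1}$ and $g$ are omitted.
- If $j\ge p$ and $g\ge f$, exactly $\min(j-1,t)$ elements of $E_g\cap[f)$ are omitted. The row fails if $X=[f,n]$, and also if $g=f\in X$. It holds if $X$ contains neither $g$ nor any $z_i$ with $t<i<j$.

Consequently, for $\mu<p\le t+1$:

(a) $B_p$ is feasible;

(b) if $f\notin K$, then $B_p+f$ is a cover if and only if $\lambda(f)\ge p$;

(c) $B_p\cup[f,n]$ is a cover if and only if $\lambda(g)\ge p$ for some $g\ge f$.

With $f=z_p$, (a) shows that $[p,z_p-1]$ is feasible. The set $[p,z_p]$ violates row $z_p$, and $[m+1,n]$ satisfies every row. Hence (4) recovers $K$.

For $f\notin K$, (S3) shows that $\lambda(f)$ is either 0 or greater than $\mu$. So step 1 is correct by (b). By (S3) and (S4), an index $f\notin K$ of positive level lies in $U$ exactly when a later index has greater level. So step 2 is correct by (c). ∎

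**Theorem 4.3.** *With $O(n^2)$ additions, subtractions and comparisons one can decide whether (1) is of Type a and, if it is, write down its integer hull.*

**Proof.** Let $Y$ be the solution family of (1). Run Procedure 4.1, rejecting as soon as (S1) is violated. Since $B_{p+1}=B_p-p+z_p$, each index costs $O(n)$ operations. Reject also if the output is not a scheme.

Otherwise let $Y'$ be the solution family of the scheme. Each row is the inequality of a cover found by the procedure, so $Y\subseteq Y'$. Accept if and only if

$$\max\Big\{\sum_{j\in F}a_j:F\in Y'\Big\}\le a_0. \tag{9}$$

If we accept, then $Y=Y'$, and Theorem 2.4 gives the hull. Conversely, if $Y$ is of Type a, it has a scheme. By Lemma 4.2 the procedure finds that scheme, and we accept.

It remains to evaluate (9), which we do by dynamic programming. For a set $F$ let

$$c_k=|U\cap[k]|-|F\cap(U\cup K)\cap[k]|,$$

and let $\pi_k$ be the largest $j$ with $z_j\in F\cap[k]$, or 0 if there is none. The value $c_k$ decreases only when an element of $K$ is chosen. The rows indexed by $K$ therefore say exactly that $c_k\ge0$ for all $k$.

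A row $f\notin K$ of level $p$ has slack

$$c_{f-1}+|F\cap\{z_p,\dots,z_t\}|-x_f,\qquad t=|K\cap[f)|.$$

Given $c_{f-1}\ge0$, it fails exactly when $x_f=1$, $c_{f-1}=0$ and $\pi_{f-1}<p$.

While $c_k>0$ we need not remember $\pi_k$, because $c$ can return to 0 only through the choice of some $z_j$, and this resets $\pi$ to $j$. Take as the state either the value $c_k>0$ or the pair $(0,\pi_k)$. Each of the $n$ stages has $O(n)$ states, with at most two transitions from each. Hence (9) is a longest path problem in an acyclic graph with $O(n^2)$ arcs. ∎

**Example 4.4.** For $7x_1+6x_2+4x_3+3x_4+x_5+x_6\le9$ the procedure gives

$$K=\{2,3\},\qquad U=\{1,4\},\qquad Z=\{5,6\},\qquad\lambda=(0,1,2,1,2,2).$$

The rows are

$$
\begin{aligned}
x_1+x_2+x_3&\le1, & x_1+x_2+x_4+x_5&\le2,\\
x_1+x_4&\le1, & x_1+x_2+x_4+x_6&\le2.
\end{aligned}
$$

Their maximal solutions are $\{1,5,6\}$, $\{2,4\}$, $\{2,5,6\}$ and $\{3,4,5,6\}$, all of weight at most 9. So these rows and the bounds form the integer hull. The inequality is not graphic, three of its extensions are pairwise incomparable, and its minimal cover inequalities do not suffice. It is therefore outside the classes treated in [2, 3, 9, 14].

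In contrast, fixing $x_2=1$ in $3x_1+2x_2+2x_3+x_4+x_5\le5$, which is Example 3.5 of [14], gives $J_3$.

## 5. The number of regular polytopes of Type a

Wolsey counts $2^{n-2}$ matroidal regular polytopes and $2^{n-2}$ graphic inequalities [14, Lemmas 5.6 and 6.3]. We use the same convention: the order of the variables is fixed, and the family is full-dimensional and depends on $x_n$. By regularity it then depends on every variable.

**Theorem 5.1.** *For $n\ge2$, exactly $\binom{2n-3}{n-1}$ full-dimensional regular families on $N$ that depend on $x_n$ are of Type a.*

**Proof.** By Theorem 2.4 and Lemma 4.2 we may count schemes. If $n\in U$, then by (S4) the variable $x_n$ occurs in no row. If $n\notin U$, take $f=n$ and $p=\lambda(n)$. The set $B_p$ is feasible by (a) in the proof of Lemma 4.2, while $B_p+n$ violates row $n$. So we must count the schemes with $n\notin U$.

Read the indices in increasing order. Call a level $p$ *pending* if $z_p$ has been read and some unread index outside $K$ has level $p$. By (S3), the possible moves are these:

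- an index in $K$ introduces a new level, which may or may not be pending;
- an index in $U$ either has level 0, or uses the smallest pending level and removes it;
- an index in $Z$ uses the largest pending level, and either keeps or removes it.

Conversely, a sequence of such moves determines a unique scheme with $n\notin U$, provided that it starts with a $U$-move, has no $K$-move after a $Z$-move, does not finish with a $U$-move, and leaves nothing pending.

Call the number of pending levels the *height*, and let $\xi$ mark indices. The indices $2,\dots,z_m-1$ form a non-negative path with one kind of up step, one kind of down step and two kinds of flat step. The paths returning to height 0 have generating function $D=1+2\xi D+\xi^2D^2$, so that

$$\xi^2D=\tfrac12(1-2\xi-s),\qquad s=\sqrt{1-4\xi}.$$

Those ending at height $h$ have generating function $D(\xi D)^h$. The index $z_m$ then leaves the height at $h$ or raises it to $h+1$.

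After $z_m$ there are two kinds of flat step and two kinds of down step. The sequence stops as soon as the height is 0, and its final down step must be a $Z$-move. Starting from height $h$, this part has generating function

$$g_0=1,\qquad g_h=\tfrac12w^h\quad(h\ge1),\qquad w=\frac{2\xi}{1-2\xi}.$$

We have $1+w=1/(1-2\xi)$ and $1-\xi Dw=s/(1-2\xi)$. The total is therefore

$$\xi^2D\sum_{h\ge0}(\xi D)^h(g_h+g_{h+1})=\xi^2D\Big(\frac12+\frac1{2s}\Big)=\frac\xi2\Big(\frac1s-1\Big). \tag{10}$$

The coefficient of $\xi^n$ is $\frac12\binom{2n-2}{n-1}=\binom{2n-3}{n-1}$. ∎

**Corollary 5.2.** *Among the families counted in Theorem 5.1, the proportion whose strong cover extensions can be split into two chains, as required in [14, Theorem 5.1], is $6(n-1)/(n(n+1))$.*

**Proof.** The sets $E_f$ with $f\in K$ form a chain. If $|Z|\le1$, the remaining sets $E_f$ form a second chain, by (S3) and (S4). If $f$ and $g$ are distinct elements of $Z$, then $E_f$, $E_g$ and $[z_m]$ are pairwise incomparable, and all three are extensions of strong covers by the construction in Lemma 3.4. So the condition is equivalent to $|Z|\le1$.

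Under this restriction $g_h=(\xi/(1-\xi))^h$ for all $h\ge0$. The sum on the left of (10) becomes $\xi^2C^3$, where $C=2/(1+s)$ is the Catalan series and $D=C^2$. Its coefficient of $\xi^n$ is $\frac3{2n-1}\binom{2n-1}{n-2}$. Dividing by $\binom{2n-3}{n-1}$ gives the result. ∎

**Example 5.3.** For $n=5$ there are 35 families of Type a, of which 28 satisfy the two-chain condition. The latter figure agrees with the 8 matroidal and 20 two-matroid inequalities reported in [14, Example 5.10].

## 6. Conclusions

For inequality (1), and for every full-dimensional regular family, the faces with 0–1 coefficients and the bounds give the integer hull exactly when $W$, $J_k$ and $M_k$ are absent as minors. Total unimodularity, which was used in [14] as a sufficient condition, turns out to be necessary.

We have not classified Types b, c and d of [14]. Complete descriptions for special weights, such as those of Weismantel [13], may be a starting point for them. Also, Theorem 5.1 counts regular families, and we leave open how many of these can be defined by a single linear inequality.
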